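# How Much Can a Network with Random Gaussian Weights Favor Large Angles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giryes, Sapiro and Bronstein asserted that a random Gaussian ReLU layer shrinks pairs of inputs at small angles more than pairs at large angles. Gulcu and Güngör corrected a sign and reached the opposite conclusion. We ask how much of the originally claimed behavior any network with a Gaussian first matrix can have. The corrected ordering turns out to be special to squared Euclidean distances: in $\ell_1$, a ReLU layer with a positive bias reverses it. Our main result is a sharp limit on such a reversal. Let $D(\theta)$ be the mean output distance, in $\ell_p$ with $1\le p\le2$, of two unit inputs at angle $\theta$. If $\theta_1\le 90^\circ$, $\theta_1<\theta_2$ and $\theta_2\ge63^\circ$, then $D(\theta_2)/D(\theta_1)\le\theta_2/\theta_1$ for every width, depth and activation. A single threshold neuron attains equality. For one layer measured in $\ell_1$, the condition $\theta_2\ge63^\circ$ is not needed. The case $\theta_2=90^\circ$ contains Borell's inequality for balanced sets, which the proof does not use.

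*Index Terms:* Artificial neural networks, random weights, Gaussian noise sensitivity, locality-sensitive hashing.

## I. Introduction

Networks with random weights are a standard model for what an architecture does to data before training. In [1] it was argued that a Gaussian layer with the rectified linear unit (ReLU) contracts a pair of points more strongly when their angle is smaller. Since in-class angles tend to be smaller than out-of-class angles, such a layer would help classification. Gulcu and Güngör [2] showed that the angular term in this argument has the wrong sign, and concluded that Gaussian weights cannot give the two kinds of pairs the desired treatment.

The later work known to us stays with Euclidean distances. Xia and Zhou [3] prove that Gaussian weights asymptotically attain the best condition number $\sqrt2$ of a ReLU layer. Matzberger and Prochno [4] find the optimal Lipschitz constants of deep, infinitely wide ReLU networks. For other activations, the Hermite expansion used in [5] gives the ordering of [2] for mean squared distances at acute angles.

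The disagreement between [1] and [2] suggests a question that these results leave open. *If the activation, the biases and all later layers are arbitrary, how strongly can a Gaussian network favor a large angle over a small one?*

This amounts to comparing the Gaussian noise sensitivity of one function at two angles $\theta_1<\theta_2$. Three comparisons are known to us.

- The spectral argument of O'Donnell, Wu and Zhou [6] bounds the ratio by $(1-\cos\theta_2)/(1-\cos\theta_1)$ at acute angles, which is about $(\theta_2/\theta_1)^2$.
- The subadditivity of Kindler and O'Donnell [7] gives the bound $\theta_2/\theta_1$ when this number is an integer.
- Borell's inequality [8] gives the bound $\theta_2/\theta_1$ when $\theta_1\le\pi/2\le\theta_2$.

None of these is sharp for two general acute angles. This is the case of interest for nonnegative data, such as images and the outputs of ReLU layers.

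In this work we prove the sharp bound $\theta_2/\theta_1$ for all networks when $\theta_2\ge63^\circ$, and for single layers in $\ell_1$ at all acute angles. In these ranges the random hyperplane [9] is the best possible Gaussian classifier of pairs. Section II shows that the behavior claimed in [1] can occur. Section III proves the bound. Section IV discusses its consequences and the case that remains open.

## II. Problem Definition and the Angle Dependence of a ReLU Layer

Let $\rho(t)=\max(t,0)$, and let $\mathbf G=\sqrt m\,\mathbf M\in\mathbb R^{m\times n}$, $n\ge2$, have i.i.d. standard normal entries. The starting point is the following result.

**Theorem (Theorem 1 in [2]).** *Let $K$ be a subset of the unit ball. For sufficiently large $m$, with high probability, all $\mathbf x,\mathbf y\in K$ satisfy*
$$\Big|\,\|\rho(\mathbf{Mx})-\rho(\mathbf{My})\|_2^2-\tfrac12\|\mathbf x-\mathbf y\|_2^2+\|\mathbf x\|_2\|\mathbf y\|_2\,\psi(\theta)\Big|\le\delta,$$
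*where $\theta=\angle(\mathbf x,\mathbf y)$ and $\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$.*

We call $\mathbf x\mapsto F(\mathbf{Gx})$ a *Gaussian network* if $F:\mathbb R^m\to\mathbb R^l$ is a measurable map, either fixed or random and independent of $\mathbf G$. The map $F$ contains the biases, the activations and all later layers. The output is assumed integrable.

For unit vectors $\mathbf x,\mathbf y$ at angle $\theta$, put $X=\mathbf{Gx}$ and $Y=\mathbf{Gy}$. Then
$$X=\cos\tfrac\theta2\,U+\sin\tfrac\theta2\,V,\qquad Y=\cos\tfrac\theta2\,U-\sin\tfrac\theta2\,V, \tag{1}$$
with independent standard Gaussian vectors $U,V$. The input distance is $d(\theta)=2\sin(\theta/2)$. Given a norm on the output, define
$$D(\theta)=\mathbb E\|F(X)-F(Y)\|,\qquad R(\theta)=D(\theta)/d(\theta).$$
The picture in [1] corresponds to an increasing $R$, and the picture in [2] to a decreasing one.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\langle\cdot,\cdot\rangle$ for the inner product of Gaussian $L^2$. The Hermite component of $f$ of degree $k$ is $f_k$, and $T_cf=\sum_kc^kf_k$. For $f:\mathbb R^m\to\{\pm1\}$, let
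$$N_f(\theta)=\mathbb E|f(X)-f(Y)|=1-\langle f,T_{\cos\theta}f\rangle .$$
The derivative of a bivariate normal distribution function in the correlation is its density. For $f=\operatorname{sgn}(\cdot-t)$ on $\mathbb R$, this gives the classical formula
$$N_f(\theta)=\frac2\pi\int_0^\theta e^{-t^2/(1+\cos\beta)}\,d\beta. \tag{2}$$

We first consider the layer of [1] and [2]. For real $u,v$,
$$\rho(u+v)-\rho(u-v)=\operatorname{sgn}(v)\big(|v|+\operatorname{sgn}(u)\min(|u|,|v|)\big).$$
By (1), the vector $Z_\theta=(\rho(X)-\rho(Y))/d(\theta)$ therefore has coordinates
$$\tfrac12\operatorname{sgn}(V_i)\big(|V_i|+\operatorname{sgn}(U_i)\,w_i\big),\qquad w_i=\min\big(\cot\tfrac\theta2\,|U_i|,\ |V_i|\big).$$
Condition on $V$ and on all $|U_i|$. The signs of the $U_i$ remain independent and symmetric, and each $w_i$ is nonincreasing in $\theta$. The mean of a convex function of $Z_\theta$ over these signs is even and convex in each $w_i$, hence nondecreasing in it. Moreover, $(|v|+w)^p+(|v|-w)^p$ is strictly increasing, constant or strictly decreasing in $w\in[0,|v|]$ according as $p>1$, $p=1$ or $0<p<1$.

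For a layer with a constant bias $b$, integrating (2) over $t>-b$ gives
$$\mathbb E|\rho(X_i+b)-\rho(Y_i+b)|=2\sqrt{\frac2\pi}\int_0^{\sin(\theta/2)}\Phi\Big(\frac b{\sqrt{1-u^2}}\Big)du .$$
The integrand is strictly increasing when $b>0$, and hence so is its average. We have proved the following.

**Theorem 1.** *For every width $m$, the following hold on $0<\theta\le\pi$.*

1. *$\mathbb E\Psi(Z_\theta)$ is nonincreasing for every convex $\Psi:\mathbb R^m\to\mathbb R$.*
2. *$\mathbb E\|Z_\theta\|_p^p$ is strictly decreasing if $p>1$, constant if $p=1$, and strictly increasing if $0<p<1$.*
3. *For the layer $\rho(\mathbf{Gx}+b\mathbf 1)$ with $b>0$ and the $\ell_1$ norm, $R$ is strictly increasing.*

For $n=3$, the constancy at $p=1$ is a known property of the Kochen–Specker model of a qubit [10].

Thus the ordering of [2] holds, at least weakly, in every norm for the layer studied there, but an arbitrarily small bias can reverse it. Only a squared Euclidean distance rules out a reversal for all networks.

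**Proposition 2.** *Let $\Psi=\|\cdot\|^p$ for a norm on $\mathbb R^l$ and some $p\ge1$, and fix $0<\theta_1<\theta_2\le\pi/2$. The quantity $\mathbb E\Psi\big((F(X)-F(Y))/d(\theta)\big)$ is at least as large at $\theta_1$ as at $\theta_2$ for all $F\in L^p$ if and only if $\Psi$ is a quadratic form.*

*Proof.* For a quadratic form the quantity is $\sum_{k\ge1}(1+c+\dots+c^{k-1})\,\mathbb E\Psi(F_k)$ with $c=\cos\theta$. This is nondecreasing in $c\ge0$.

Conversely, take $m=l$ and $F(z)=z+\delta H(z)$ with $H$ bounded. At $\delta=0$ the quantity does not depend on $\theta$. Let $J=\nabla\Psi$, which exists almost everywhere and is odd, and put $\sigma=\sin(\theta/2)$. By (1), the derivative at $\delta=0$ is $\langle H,T_\sigma J\rangle/\sigma$. Since $\delta$ can have either sign, this derivative is the same at both angles for every $H$. Hence $\sigma_1^{k-1}J_k=\sigma_2^{k-1}J_k$ for all $k$, and $J$ is linear. ∎

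## III. The Two-Angle Inequality and the Shrinkage Bound

The closest earlier results can be stated as follows.

**Theorem ([7], [8]).** *Let $f:\mathbb R^m\to\{\pm1\}$. For every positive integer $j$ with $j\theta\le\pi$,*
$$N_f(j\theta)\le jN_f(\theta). \tag{3}$$
*For $\theta\le\pi/2$, half-spaces minimize $N_f(\theta)$ among functions with a given mean.*

Inequality (3) is the triangle inequality along a great circle, and it is the only part we use. The mean of $f$ determines $N_f(\pi/2)$, so the second part compares $\theta$ with a right angle. Our main result allows acute angles in place of the right angle.

**Theorem 3.** *Let $0<\theta_1\le\pi/2$ and $\theta_1<\theta_2\le\pi$. A Gaussian network satisfies*
$$D(\theta_2)\le\frac{\theta_2}{\theta_1}\,D(\theta_1) \tag{4}$$
*in each of the following cases.*

*(a) $F$ is arbitrary, the norm is $\ell_p$ with $1\le p\le2$, and $\theta_2\ge7\pi/20=63^\circ$.*

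*(b) $F(z)=(\sigma_1(z_1),\dots,\sigma_m(z_m))$ with arbitrary activations $\sigma_i$, and the norm is $\ell_1$.*

*The neuron $F(z)=\operatorname{sgn}(z_1)$ gives equality for all $\theta_1,\theta_2$.*

We show that an extremal function depends on one variable, and we settle the case of one variable by moving its jumps. Reduction of dimension by the second variation under translations is an idea from [11] and, for noise stability, from [12]. Here it is applied to a difference of two noise operators.

### A. The Second Variation

Let $0\le q(k)\le Cr^{2k}$ for some $r<1$, and put
$$\mathcal Kf=\sum_kq(k)f_k,\qquad \mathcal K^+f=\sum_kq(k+1)f_k,\qquad Q(f)=\langle f,\mathcal Kf\rangle .$$
Fix a unit vector $e$, and write $z_e=z\cdot e$ and $\partial=\partial_e$. We apply $\partial$ term by term to Hermite series. Its adjoint is $\partial^*=z_e-\partial$. All pairings below converge because $q$ decays exponentially.

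**Lemma 4.** *Let $f,g$ be bounded and $h=\mathcal Kf$. Suppose that $\delta\mapsto Q(f-g+g(\cdot+\delta e))$ has a local maximum at $0$, and that $\langle\partial g,z_eh\rangle=0$. Then*
$$\langle\partial g,\mathcal K\partial g\rangle\le\langle\partial g,\mathcal K^+\partial f\rangle .$$

*Proof.* The function $T_rg$ has bounded derivatives of all orders. Also $T_r[g(\cdot+\delta e)]=(T_rg)(\cdot+\delta e/r)$ and $Q(w)\le C\|T_rw\|_2^2$. Taylor's formula therefore gives
$$Q(f-g+g(\cdot+\delta e))=Q(f)+2\delta\langle\partial g,h\rangle+\delta^2\big(Q(\partial g)+\langle\partial^2g,h\rangle\big)+O(\delta^3). \tag{5}$$
The coefficient of $\delta^2$ is nonpositive. Finally,
$$\langle\partial^2g,h\rangle=\langle\partial g,z_eh\rangle-\langle\partial g,\partial h\rangle=-\langle\partial g,\mathcal K^+\partial f\rangle. \qquad∎$$

### B. Functions of One Variable

We need an elementary estimate.

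**Lemma 5.** *Let $0<\eta<1$, $c=1-\eta$ and $0\le v\le2/(1+\eta)$. Put $z=2\sqrt{cv/\eta}$ and $a=2\Phi(-z)$. Then*
$$a/\eta+v\ge\tfrac25\,\eta\,(1+e^v).$$

*Proof.* Suppose first that $v\ge5/4$. We have $\eta\le(2-v)/v$, and $(2-v)(1+e^v)$ decreases for $v\ge1$. Since $e^{5/4}<3.5$, the right side is at most $1.35/v\le v$.

If $v\le5/4$, then $e^v\le1+2v$. It suffices to show that $S:=a/\eta^2+(1-4\eta/5)\,v/\eta\ge4/5$. Using $\eta^{-2}\ge1+2c/\eta$ and the AM–GM inequality,
$$S\ge a+\frac{z^2}4+\frac{2ac}\eta+\frac{z^2\eta}{20c}\ge a+\frac{z^2}4+\frac35z\sqrt a\ge\frac45\Big(\sqrt a+\frac z2\Big)^2 .$$

It remains to check that $2\Phi(-z)\ge(1-z/2)^2$ on $[0,2]$. The left side is convex there, so its tangents at $0,1,2$ bound it below by $1-0.8z$, $0.8-0.49z$ and $0.26-0.11z$. These lines dominate the convex function $(1-z/2)^2$ on $[0,0.8]$, $[0.8,1.5]$ and $[1.5,2]$ respectively, as one sees at the endpoints. ∎

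**Lemma 6.** *For every measurable $f:\mathbb R\to\{\pm1\}$, the ratio $N_f(\theta)/\theta$ is nonincreasing on $(0,\pi/2]$.*

*Proof.* Suppose that $\theta_0N_f'(\theta_0)>N_f(\theta_0)$ for some $\theta_0\in(0,\pi/2)$. By approximation in $L^2$, we may assume that $f$ is a step function with finitely many jumps, say $L$.

*Step 1: An extremal pair.* Choose $\kappa\in(0,1)$ and $\epsilon\in(0,\theta_0)$ so that $\tau(\theta)=\kappa(\theta-\epsilon)$ still satisfies $\tau(\theta_0)N_f'(\theta_0)>N_f(\theta_0)$. The $\pm1$-valued step functions with at most $L$ jumps form a compact subset of Gaussian $L^2$. Let $(f,\theta)$ now denote a maximizer of
$$\tau(\theta)N_f'(\theta)-N_f(\theta) \tag{6}$$
over this set and over $\theta\in[\epsilon,\theta_0]$.

The maximum is positive, so $\theta>\epsilon$ and $N_f'(\theta)>0$. The derivative of (6) in $\theta$ is $(\kappa-1)N_f'+\tau N_f''$, and it is nonnegative at the maximizer. Hence
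$$N_f''(\theta)>0. \tag{7}$$
We show that maximality in $f$ forces the opposite inequality. Put
$$c=\cos\theta,\quad s=\sin\theta,\quad\eta=1-c,\quad\lambda=s/\tau,\quad\mu=1-\lambda,\quad\alpha=1+c\lambda .$$
Since $0<\tau<\theta<\pi/2$,
$$\alpha\ge1,\qquad\mu\le1-s/\theta\le\tfrac25\eta. \tag{8}$$
The last inequality follows from $s/\theta-(3+2c)/5\ge\theta^2/30-\theta^4/120-\theta^6/5040\ge0$.

Let $t_i$, $i\in\Omega$, be the jumps of $f$. The set $\Omega$ is nonempty, and $f=\text{const}+\sum_ig_i$ with $g_i=\varepsilon_i\operatorname{sgn}(\cdot-t_i)$ and alternating signs $\varepsilon_i$. Define
$$P_{ij}=\varepsilon_i\varepsilon_j\exp\Big(-\frac{t_i^2+t_j^2-2ct_it_j}{2s^2}\Big),\qquad B_{ij}=s\,\partial_\theta P_{ij}.$$
Write $P(I,I')$ and $B(I,I')$ for the sums over $i\in I$, $j\in I'$. Mehler's formula gives $\langle g_i',T_cg_j'\rangle=2P_{ij}/(\pi s)$. Since $N_f'=s\langle f',T_cf'\rangle$, we obtain
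$$N_f''(\theta)=\frac2{\pi s}B(\Omega,\Omega).$$
With $v_i=t_i^2/(1+c)$, the diagonal entries are $P_{ii}=e^{-v_i}$ and $B_{ii}=-\eta v_ie^{-v_i}$.

*Step 2: Moving the jumps.* Expression (6) equals $Q(f)-1$ for $q(k)=c^k+\tau skc^{k-1}$. For this multiplier, $\mathcal K=T_c-\tau\,\partial_\theta T_c$ and $\mathcal K^+=c\mathcal K+\tau sT_c$. Consequently
$$\langle g_i',\mathcal Kg_j'\rangle=\frac{2\tau}{\pi s^2}\big((\lambda+c)P_{ij}-B_{ij}\big),\qquad\langle g_i',\mathcal K^+g_j'\rangle=\frac{2\tau}{\pi s^2}\big(\alpha P_{ij}-cB_{ij}\big).$$

Each jump can be moved on its own. With $h=\mathcal Kf$, the linear term of (5) therefore gives $\langle g_i',h\rangle=2\varepsilon_i\varphi(t_i)h(t_i)=0$. So $h$ vanishes at every jump, and Lemma 4 applies to $g=\sum_{i\in I}g_i$ for every $I\subset\Omega$. As $\alpha-\lambda-c=\eta\mu$, it gives
$$cB(I,\Omega)-B(I,I)\le\alpha P(I,\Omega\setminus I)+\eta\mu P(I,I). \tag{9}$$
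For a single jump this reads
$$cB(\{i\},\Omega)\le\alpha\sum_{j\ne i}P_{ij}+\eta(\mu-v_i)e^{-v_i}. \tag{10}$$

*Step 3: Alternating sums.* Let $A\sim\mathcal N(0,c)$, let $\varphi_\eta$ be the $\mathcal N(0,\eta)$ density, and put $k_i=\varphi_\eta(t_i-A)$. Then
$$P_{ij}=2\pi s\,\varepsilon_i\varepsilon_j\,\mathbb E[k_ik_j].$$
Each set $\{i:k_i>u\}$ consists of consecutive jumps, whose signs sum to $0$ or $\pm1$. Integrating over $u$ shows that
$$\Big|\sum_{i\in I}\varepsilon_ik_i\Big|\le\max_{i\in I}k_i \tag{11}$$
for every set $I$ of consecutive jumps.

Let $t_0$ be a jump of least absolute value, and from now on put $I=\Omega\setminus\{0\}$. Then
$$\sum_{i\in\Omega}k_i^2-\max_{i\in\Omega}k_i^2\ge\sum_{i\in I}\min(k_i,k_0)^2\ge\sum_{i\in I}\varphi_\eta(|t_i|+|A|)^2 .$$
When the law of $A$ is reweighted by $\varphi_\eta(|t_i|-A)^2$, it becomes normal with mean $2c|t_i|/(1+c)$ and variance $c\eta/(1+c)$. Hence, by the symmetry of $A$,
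$$2\pi s\,\mathbb E\,\varphi_\eta(|t_i|+|A|)^2=a_ie^{-v_i},\qquad a_i=2\Phi\big(-2\sqrt{cv_i/\eta}\big).$$
Together with (11), this yields
$$O:=\sum_{i\ne j}P_{ij}\le-\sum_{i\in I}a_ie^{-v_i}\le0. \tag{12}$$

Applying (11) on each side of $t_0$ gives $(\sum_{i\in I}\varepsilon_ik_i)^2\le2\sum_{i\in I}k_i^2$. Therefore
$$O_I:=\sum_{i,j\in I,\ i\ne j}P_{ij}\le\sum_{i\in I}e^{-v_i}. \tag{13}$$

*Step 4: Some $j\in I$ has $v_j\le2/(1+\eta)$.* Sum (10) over $\Omega$ and use (8) and (12):
$$\frac c\eta B(\Omega,\Omega)\le\frac{2\eta}5-\sum_{i\in I}\Big(\frac{a_i}\eta+v_i-\frac{2\eta}5\Big)e^{-v_i}.$$
By Lemma 5, every term of the sum with $v_i\le2/(1+\eta)$ is at least $2\eta/5$, and there is such a term. The remaining terms have $v_i>1$ and are positive. Thus $B(\Omega,\Omega)\le0$.

*Step 5: Every $i\in I$ has $v_i>2/(1+\eta)$.* This includes the case $I=\emptyset$. Inequality (9), and the sum of (10) over $I$, give
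$$\begin{aligned}cB(I,\{0\})-\eta B(I,I)&\le\alpha P(I,\{0\})+\eta\mu P(I,I),\\ cB(I,\{0\})+cB(I,I)&\le\alpha\big(P(I,\{0\})+O_I\big)+\eta\sum_{i\in I}(\mu-v_i)e^{-v_i}.\end{aligned}$$
Add $c$ times the first line to $1+\eta$ times the second. Using $c+1+\eta=2$, $\alpha+c\mu=1+c$ and $O=2P(I,\{0\})+O_I$, we get
$$c\big(B(\Omega,\Omega)-B_{00}\big)\le\alpha O+\eta(1+c)O_I+\eta\sum_{i\in I}\big(2\mu-(1+\eta)v_i\big)e^{-v_i}.$$
By (12) and (13), the right side is at most
$$\eta\sum_{i\in I}\big(1+c+2\mu-(1+\eta)v_i\big)e^{-v_i}.$$
This is nonpositive, because $1+c+2\mu\le2$ by (8). Since $B_{00}\le0$, again $B(\Omega,\Omega)\le0$.

Both cases contradict (7). ∎

### C. Reduction to One Variable

Put $\chi(\theta)=\cos\theta\,(1-\cos\theta)/\theta$.

**Lemma 7.** *If $0<\theta_1<\theta_2\le\pi/2$ and $\chi(\theta_1)>\chi(\theta_2)$, then $N_f(\theta_2)/\theta_2\le N_f(\theta_1)/\theta_1$ for every $m$ and every measurable $f:\mathbb R^m\to\{\pm1\}$.*

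*Proof.* Let $\kappa=\theta_1/\theta_2$, $c_i=\cos\theta_i$ and $q(k)=c_1^k-\kappa c_2^k>0$, with $0^0=1$. Then
$$N_f(\theta_1)-\kappa N_f(\theta_2)=1-\kappa-Q(f).$$
The operator $\mathcal K$ is compact, so $Q$ attains its maximum on the weakly compact convex set $\{|f|\le1\}$. Let $f$ be a maximizer and $h=\mathcal Kf$.

The first-order condition gives $fh=|h|$ almost everywhere. The function $h$ is real analytic with bounded derivatives. It is not identically zero, since $Q(f)\ge Q(1)>0$. Hence $f=\operatorname{sgn}h\in\{\pm1\}$ almost everywhere. For every direction $e$, Gaussian integration by parts gives
$$\langle\partial f,z_eh\rangle=\mathbb E\big[f\,\partial^*(z_eh)\big]=\mathbb E\big[\partial^*(z_e|h|)\big]=0 .$$
Translates of $f$ are admissible, so Lemma 4 with $g=f$ yields
$$\sum_{k\ge0}\big(q(k)-q(k+1)\big)\,\|(\partial f)_k\|_2^2\le0. \tag{14}$$
For $k\ge1$,
$$q(k)-q(k+1)=\theta_1\big(c_1^{k-1}\chi(\theta_1)-c_2^{k-1}\chi(\theta_2)\big)>0 .$$
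If $e$ is orthogonal to $\mathbb E[Xf(X)]$, then $(\partial f)_0=0$, and (14) forces $\partial f=0$. Thus $f$ depends on at most one linear coordinate. Lemma 6 now gives $Q(f)\le1-\kappa$. ∎

### D. Proof of Theorem 3 and the Shrinkage Bound

For $1\le p\le2$, the space $\ell_p^l$ embeds linearly and isometrically in $L_1$. For $p>1$ this is the usual embedding by $p$-stable variables. Also,
$$|u-v|=\frac12\int|\operatorname{sgn}(u-t)-\operatorname{sgn}(v-t)|\,dt .$$
After conditioning on $F$, these facts express $D$ as a nonnegative mixture of functions $N_f$. In case (b), every $f$ in the mixture depends on one coordinate. It suffices to prove (4) for such $N_f$.

Let $\theta_2\le\pi/2$. Case (b) is then Lemma 6. In case (a), put $u=\cos(\theta_2/2)\in[2^{-1/2},0.853]$. The inequality $\chi(\theta_2/2)>\chi(\theta_2)$ is equivalent to
$$2u^3+2u^2-2u-1<0 .$$
This polynomial increases on the given interval and is negative at $0.853$. The function $\chi$ is log-concave on $(0,\pi/2)$, being a multiple of the product of $\cos\theta$, $\sin(\theta/2)$ and $\sin(\theta/2)/\theta$. It follows that $\chi(\beta)>\chi(\theta_2)$ for all $\beta\in[\theta_2/2,\theta_2)$.

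Take $\beta=\lfloor\theta_2/\theta_1\rfloor\,\theta_1\in(\theta_2/2,\theta_2]$. Lemma 7 (needed only if $\beta<\theta_2$) and (3) give
$$\frac{N_f(\theta_2)}{\theta_2}\le\frac{N_f(\beta)}\beta\le\frac{N_f(\theta_1)}{\theta_1}.$$

Finally, let $\theta_2>\pi/2$. The Hermite expansion gives $N_f(\theta_2)+N_f(\pi-\theta_2)\le2N_f(\pi/2)$. Using the right-angle case twice,
$$N_f(\theta_2)\le\Big(2-\frac{2(\pi-\theta_2)}\pi\Big)N_f(\pi/2)=\frac{2\theta_2}\pi N_f(\pi/2)\le\frac{\theta_2}{\theta_1}N_f(\theta_1).$$
The case of equality is (2) with $t=0$. ∎

We now return to the shrinkage ratios of [1] and [2].

**Corollary 8.** *Let $7\pi/20\le\Theta\le\pi$ and $1\le p\le2$. Every Gaussian network, with output measured in $\ell_p$, satisfies*
$$R(\theta_2)\le\frac{\Theta}{2\sin(\Theta/2)}\,R(\theta_1)$$
*whenever $0<\theta_1<\theta_2\le\Theta$ and $\theta_1\le\pi/2$. The constant is best possible for each $\Theta$.*

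*Proof.* The function $\theta/d(\theta)$ increases from $1$. For $\theta_2\ge7\pi/20$, the claim therefore follows from Theorem 3.

Otherwise, put $b=d(\theta_2)/d(7\pi/20)<1$ and $\tilde F(z)=F(bz+\sqrt{1-b^2}\,W)$, where $W$ is an independent standard Gaussian vector. This is again a Gaussian network. Comparing correlations shows that $\tilde R(\theta')=bR(\theta)$ whenever $d(\theta)=b\,d(\theta')$. The angle $\theta_2$ corresponds to $\theta'=7\pi/20$, so the first case applies to $\tilde F$.

For sharpness, take $F(z)=\operatorname{sgn}(z_1)$, $\theta_2=\Theta$ and $\theta_1\to0$. ∎

## IV. Discussions and Conclusions

The behavior proposed in [1] can occur, but it is small. On data with pairwise acute angles, Corollary 8 shows that the mean distance ratio of a far pair exceeds that of a near pair by a factor of at most $\pi/(2\sqrt2)\approx1.11$. Depth and width do not improve on one threshold neuron. Since a threshold is a limit of scaled differences of two biased ReLUs, the constants are also sharp among ReLU networks with biases.

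Theorem 3 applies to classifiers and hash functions through their one-hot outputs. Suppose that a classifier built on Gaussian projections splits in-class pairs at an angle $\theta_1\le90^\circ$ with probability $\epsilon$. Then it splits out-of-class pairs at a larger angle $\theta_2\ge63^\circ$ with probability at most $\epsilon\,\theta_2/\theta_1$. This assumes that the later layers are chosen independently of $\mathbf G$, so it does not limit what training on a realized $\mathbf G$ can do.

The hypothesis $\theta_1\le\pi/2$ cannot be dropped. For odd $m$, the function $f(z)=\prod_i\operatorname{sgn}z_i$ has $N_f(\theta)=1-(1-2\theta/\pi)^m$. As $m\to\infty$, it violates (4) with $\theta_2=\pi$ and any $\theta_1\in(\pi/2,\pi)$.

Some restriction on the norm is also necessary. Fix $r$ with $d(\theta_1)<r<d(\theta_2)$, and round $z$ to the nearest point of a finite $1$-net of the ball of radius $2\sqrt m$. Give two distinct net points distance $1$ if they are within $r\sqrt m$, and distance $2$ otherwise. This metric embeds isometrically in $\ell_\infty$, and $D(\theta_2)/D(\theta_1)\to2$ as $m\to\infty$, however close the two angles are. In particular, (4) is not a consequence of the triangle inequality.

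We have not proved (4) for arbitrary networks and all pairs with $\theta_2<63^\circ$. In that range, Corollary 8 gives it with an extra factor smaller than $1.053$. The obstacle is that the low-degree coefficients in (14) become negative at small angles. We conjecture that the extra factor can be removed, as Lemma 6 shows for one variable.

## References

[1] R. Giryes, G. Sapiro, and A. M. Bronstein, "Deep neural networks with random Gaussian weights: A universal classification strategy?" *IEEE Trans. Signal Process.*, vol. 64, no. 13, 2016.

[2] T. C. Gulcu and A. Güngör, "Comments on 'Deep neural networks with random Gaussian weights: A universal classification strategy?'" arXiv:1901.02182, 2019.

[3] Y. Xia and H. Zhou, "The optimal condition number for ReLU function," arXiv:2504.12194, 2025.

[4] S. Matzberger and J. Prochno, "The information cost of depth in random ReLU networks," arXiv:2612.30696, 2026.

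[5] A. Daniely, R. Frostig, and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," in *Proc. NIPS*, 2016.

[6] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when q is tiny)," *ACM Trans. Comput. Theory*, vol. 6, 2014.

[7] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," in *Proc. IEEE Conf. Computational Complexity*, 2012.

[8] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[9] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002.

[10] S. Kochen and E. P. Specker, "The problem of hidden variables in quantum mechanics," *J. Math. Mech.*, vol. 17, 1967.

[11] M. Barchiesi, A. Brancolini, and V. Julin, "Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality," *Ann. Probab.*, vol. 45, 2017.

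[12] S. Heilman and A. Tarter, "Three candidate plurality is stablest for small correlations," *Forum Math. Sigma*, vol. 9, 2021.
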